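# How many units must share an attribute? Sharp dimension limits for conditional inference in least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional inference holds some attributes of the data fixed and targets a parameter of the resulting conditional distribution. In fixed dimension, this can only lower the asymptotic variance (Jin and Rothenhäusler, 2021). We determine how far root-$n$ inference extends when the target is a least-squares coefficient with $p$ regressors and the attribute is categorical. We assume $p\le n^{1-\eta}$ for a fixed $\eta>0$, bounded residuals and coefficient weights, and leverages of order at most $p/n$. The linear model may be misspecified.

If unit $i$ lies in a category of $r_i$ units, the minimax error is of order $n^{-1/2}+n^{-1}\sum_i(p/n)^{r_i}$, for every configuration of categories. Categories of a fixed size $r$ therefore support root-$n$ estimation exactly up to $p\asymp n^{1-1/(2r)}$. The rate is attained by least squares with complex weights.

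If the attributes are sampled from an unknown distribution on $K$ categories, the minimax error is of order $n^{-1/2}+(p/n)\min\{1,K/(n\log n)\}$. Hence, even when $K=o(n)$, a conditional coefficient can be polynomially harder to estimate than both the super-population coefficient and the fixed-regressor coefficient.

## 1 Introduction

An analyst who has data from many clinics may want a conclusion about those clinics, and not about the population they were drawn from. Jin and Rothenhäusler (2021) show that such a conclusion needs no new estimator. If an estimator and the conditional parameter are asymptotically linear, the estimator is conditionally normal around that parameter, and its variance decreases as more attributes are fixed.

Their theory keeps the dimension of the parameter fixed. Regressions on grouped data, however, often contain many fixed effects and interactions. Ordinary least squares is then biased, but for the super-population coefficient this bias can be corrected. One might hope that a suitable correction also extends conditional inference to large dimensions.

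In this paper, we find exactly how far any such extension can go, within a standard class of bounded designs. The limit depends on how often each value of the attribute is repeated. A category of $r$ units allows its contribution to the bias to be removed up to degree $r$, and no method removes the next term.

### 1.1 Conditional least-squares parameters

An observation is $D=(X,Y)$, where $Y\in\mathbb R$ and $X$ has at most $p$ coordinates. For a law $P$ of $D$ with $\Sigma=\mathbb E_P[XX^\top]$ invertible, let
$$
\beta(P)=\Sigma^{-1}\mathbb E_P[XY],\qquad \theta(P)=a^\top\beta(P),
$$
where $a$ is the first coordinate vector. Any other known contrast reduces to this one by a linear change of the regressors. The influence function of $\theta$ is $\phi=u\varepsilon$, where
$$
u(D)=a^\top\Sigma^{-1}X,\qquad \varepsilon(D)=Y-X^\top\beta(P)
$$
are the coefficient weight and the residual.

Each unit has an observed categorical attribute $Z_i$. Given $\mathbf Z=(Z_1,\dots,Z_n)$, the observations $D_i\sim P_{Z_i}$ are independent, and the laws $(P_z)$ are unknown. The conditional parameter of Jin and Rothenhäusler (2021, Example 1.1) is
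$$
\theta_n^{\rm cond}=\theta(\bar P),\qquad \bar P=\frac1n\sum_{i=1}^nP_{Z_i}.
$$
Unless stated otherwise, $u,\varepsilon,\phi$ refer to $\bar P$, and $\bar\Sigma$ is its Gram matrix.

Fix constants $\kappa\ge8$ and $\eta\in(0,1)$. **We assume $1\le p\le n^{1-\eta}$ throughout.**

**Definition 1.1** (Regularity). A law $P$ is *regular* if $\Sigma$ is invertible and, $P$-almost surely,
$$
X^\top\Sigma^{-1}X\le\kappa p,\qquad |u(D)|\le\kappa,\qquad|\varepsilon(D)|\le\kappa .
$$

**Example 1.2** (Fixed effects). Regress a bounded outcome on a binary treatment and $p-1$ stratum indicators. Suppose that every stratum has probability of order $1/p$, and that the average within-stratum variance of the treatment is bounded below. The law is then regular for some fixed $\kappa$. The attribute may be finer than the strata, as with clinics within counties.

**Example 1.3** (An average of slopes). Assign each category $z$ a stratum $s(z)\in\{0,\dots,S\}$ and a number $q_z\in[0,1]$. Under $P_z$, let
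$$
W\sim{\rm Bernoulli}(q_z),\qquad X=(1+W)\,\mathbf e_{s(z)}\in\mathbb R^S,\qquad Y=1,
$$
where $\mathbf e_s$ are the coordinate vectors and $\mathbf e_0=0$. Let stratum $s$ contain $n_s$ units, and let $\bar q_s$ be their average value of $q_{Z_i}$. For a nominal stratum size $g$, take the contrast $(g/n)(1,\dots,1)$. Then
$$
\theta_n^{\rm cond}=\frac gn\sum_{s=1}^S\psi(\bar q_s),\qquad \psi(q)=\frac{1+q}{1+3q}.\tag{1.1}
$$
Here $\bar\Sigma$ is diagonal with entries $n_s(1+3\bar q_s)/n$. Suppose that
$$
g\ge n/p,\qquad Sg\le n,\qquad n_s\ge g/2\quad(1\le s\le S).\tag{1.2}
$$
Then $S\le p$, $X^\top\bar\Sigma^{-1}X\le 8p$, $|u|\le4$ and $|\varepsilon|\le1$, so $\bar P$ is regular. This example yields the dimension-dependent terms in our lower bounds.

### 1.2 Our contributions

**The minimax rate for every configuration of attributes.** Let $r_i$ be the number of units in the category of unit $i$, and put
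$$
\rho(\mathbf z)=\frac1n\sum_{i=1}^n\Big(\frac pn\Big)^{r_i}.\tag{1.3}
$$
Given $\mathbf Z=\mathbf z$, the minimax error over regular $\bar P$ is of order $n^{-1/2}+\rho(\mathbf z)$. Pairs thus allow root-$n$ estimation with up to order $n^{3/4}$ regressors, and triples with up to order $n^{5/6}$.

**An estimator that attains the rate.** We give the units in a category complex weights whose higher power sums vanish. For a pair, the weights are $1\pm\mathrm i$. When $\rho(\mathbf z)=o(n^{-1/2})$, the estimator has the same linear expansion as in fixed dimension. If its variance does not degenerate, it also gives conditionally valid intervals.

**The value of sampling the attributes.** For i.i.d. attributes with $K$ values, we obtain the rate $n^{-1/2}+(p/n)\min\{1,K/(n\log n)\}$. Here the super-population is regular, and $\bar P$ is regular with high probability. For $K\le n$, sampling improves the second term by exactly a factor $\log n$ over the worst configuration. It also follows that difficulty is not monotone along a hierarchy of conditioning sets.

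### 1.3 Related work

**Conditional parameters.** These estimands appear in Abadie et al. (2014) and Buja et al. (2019). Conditionally valid inference is due to Jin and Rothenhäusler (2021), whose later version (Jin and Rothenhäusler, 2023) also treats deterministic attributes. All of this work is in fixed dimension.

**Misspecified regression with many regressors.** For the super-population coefficient, Kuchibhotla et al. (2020) obtain valid inference when $p=o(n^{1/2})$. Chang et al. (2023) reach $p=o(n^{2/3})$, up to logarithms, by an explicit correction. Lin et al. (2024) reach the same exponent for $Z$-estimators with the jackknife. These papers allow unbounded data under moment or tail conditions, which are not comparable with Definition 1.1. Corrections of arbitrary order for i.i.d. data go back at least to Robins et al. (2008); see also Liu et al. (2017). We therefore do not regard the case of a single category as a contribution. Our concern is the error that remains after all possible corrections when the categories are small.

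**Many small groups.** The obstruction is a relative of the incidental parameter problem (Neyman and Scott, 1948). The closest minimax result that we know is that of Zeng et al. (2024). For an average treatment effect with a $K$-valued confounder, they prove a lower bound of order $n^{-1/2}+K/(n\log n)$ and an upper bound without the logarithm. Their target is nonlinear in the law of each category. Ours depends on these laws only through their mixture, so it poses no difficulty in fixed dimension. We borrow moment matching from Lepski et al. (1999). Its Poisson form and the use of polynomial approximation follow Jiao et al. (2015) and Wu and Yang (2016, 2019).

**Complex-valued corrections.** Imaginary noise has been used to remove measurement-error bias (Stefanski, 1989; Novick and Stefanski, 2002). Complex coefficients with vanishing power sums are used to raise the order of numerical splitting methods (Castella et al., 2009). Our weights apply this algebraic idea to the cumulants within a category.

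### 1.4 Outline of the paper

- Section 2 treats an arbitrary fixed configuration of attributes.
- Section 3 treats sampled attributes and hierarchies of conditioning sets.
- Section 4 discusses limitations. Proofs are in Appendices A–C.

### 1.5 Notation

We write $\delta=p/n$ and $\gamma=n^{-\eta/4}$, so that $\delta\le\gamma^4$. The number of units in category $z$ is $N_z$. Constants $c,C>0$ depend only on $(\kappa,\eta)$, and all statements are for $n\ge n_0(\kappa,\eta)$.

The notation $\xi_n=O_P(b_n)$ is uniform: it means $\mathbb P(|\xi_n|>tb_n)\le C/t+C/n$ for all $t>0$. A quantity is *negligible* if its modulus is at most $Ce^{-n^c}$. Norms are Euclidean or operator norms, and $\top$ denotes transposition without conjugation.

## 2 Conditional Inference with Fixed Attributes

In this section $\mathbf z$ is arbitrary, and probabilities are conditional on $\mathbf Z=\mathbf z$.

**Assumption 2.1.** The mixture $\bar P$ is regular.

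### 2.1 A lower bound

**Theorem 2.2** (Lower bound for every configuration). For every $\mathbf z$ and every estimator $\hat\vartheta$, there are laws $(P_z)$ satisfying Assumption 2.1 for which
$$
\mathbb P\Big(|\hat\vartheta-\theta_n^{\rm cond}|\ge c\,\{n^{-1/2}+\rho(\mathbf z)\}\Big)\ge\frac14 .
$$

The proof is in Appendix A.1. In Example 1.3, categories of size $r$ reveal only $r$ moments of the distribution of the $q_z$. The nonlinearity of $\psi$ makes the target depend on the next moment as well.

The bound applies to the midpoint of a confidence interval. Thus any interval with coverage $0.9$ under Assumption 2.1 has length at least $c\{n^{-1/2}+\rho(\mathbf z)\}$ with probability at least $0.15$, for some $(P_z)$.

### 2.2 Least squares with complex weights

For $r\ge1$, define $\omega_{r,1},\dots,\omega_{r,r}\in\mathbb C$ by
$$
\prod_{j=1}^r(1+t\omega_{r,j})=\sum_{k=0}^r\frac{(rt)^k}{k!}.
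$$
The logarithm of the right side is $rt+O(t^{r+1})$ as $t\to0$. Comparing coefficients gives
$$
\sum_{j=1}^r\omega_{r,j}=r,\qquad \sum_{j=1}^r\omega_{r,j}^k=0\quad(2\le k\le r).\tag{2.1}
$$

**Algorithm 1** (Complex-weighted least squares). Let $r_0=\lceil1/\eta\rceil$.

1. Make each category with fewer than $2r_0$ units a block. Divide each larger category into blocks with between $r_0$ and $2r_0-1$ units.
2. Give the units in a block of size $r$ the weights $\omega_{r,1},\dots,\omega_{r,r}$. Write $\omega_i$ for the weight of unit $i$. Steps 1 and 2 use only $\mathbf z$.
3. Compute
$$
M=\frac1n\sum_i\omega_iX_iX_i^\top,\qquad \hat\beta=M^{-1}\frac1n\sum_i\omega_iX_iY_i,
$$
reading $M^{-1}$ as zero if $M$ is singular.
4. Let $J={\rm lcm}(1,\dots,2r_0-1)$. For $k=0,\dots,J-1$, repeat Step 3 with the weights in each block shifted cyclically by $k$ places. Output the average $\tilde\theta_n$ of the $J$ values of ${\rm Re}(a^\top\hat\beta)$.

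Define the linear term and its normalized variance by
$$
\bar\phi_n=\frac1n\sum_i\big(\phi(D_i)-\mathbb E[\phi(D_i)\mid\mathbf Z]\big),\qquad
\sigma_n^2=\frac1n\sum_i{\rm Var}(\phi(D_i)\mid\mathbf Z)\le\kappa^4 .
$$

**Theorem 2.3** (Matching upper bound). Under Assumption 2.1,
$$
\tilde\theta_n-\theta_n^{\rm cond}=\bar\phi_n+O_P\big(\rho(\mathbf z)+\gamma n^{-1/2}\big).
$$
In particular, $\tilde\theta_n-\theta_n^{\rm cond}=O_P(n^{-1/2}+\rho(\mathbf z))$.

The proof is in Appendix A.2. The two theorems give the following criterion.

**Corollary 2.4** (Dimension thresholds). Root-$n$ estimation, uniformly under Assumption 2.1, is possible if and only if $\sum_i(p/n)^{r_i}=O(\sqrt n)$. If all categories have a fixed size $r$, it is possible if and only if
$$
p=O\big(n^{1-1/(2r)}\big).
$$

### 2.3 Estimation of variance

From the unshifted fit in Algorithm 1, put
$$
\hat u_i=a^\top M^{-1}X_i,\qquad\hat\varepsilon_i=Y_i-X_i^\top\hat\beta,\qquad\hat\phi_i={\rm Re}(\hat u_i\hat\varepsilon_i).
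$$
Let $\hat s_z^2$ be the sample variance of the $\hat\phi_i$ in category $z$, with divisor $N_z-1$, and set
$$
\hat\sigma^2=\frac1n\sum_{z:N_z\ge2}N_z\hat s_z^2+\frac1n\sum_{i:r_i=1}\hat\phi_i^2 .
$$

**Proposition 2.5** (Conditional validity). Suppose that Assumption 2.1 holds, $\sqrt n\rho(\mathbf z)\to0$ and $\liminf\sigma_n>0$. For $\alpha\in(0,1)$,
$$
\liminf_{n\to\infty}\ \mathbb P\Big(|\tilde\theta_n-\theta_n^{\rm cond}|\le\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt n\Big)\ge1-\alpha .
$$
The probability converges to $1-\alpha$ if $o(n)$ units are alone in their category.

The proof is in Appendix A.3.

## 3 Conditional Inference with Sampled Attributes

Theorem 2.2 chooses the laws $(P_z)$ with knowledge of $\mathbf z$. In the model of Jin and Rothenhäusler (2021), the pairs $(D_i,Z_i)$ are i.i.d., so the laws are chosen first. Categories seen several times then carry information about those seen once. Probabilities in this section are over both the attributes and the observations.

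**Assumption 3.1.** The pairs $(D_i,Z_i)$ are i.i.d. with $Z_i\in\{1,\dots,K\}$. The marginal law of $D$ is regular, and $\bar P$ is regular with probability at least $1-n^{-2}$.

When $\bar\Sigma$ is singular, $\theta_n^{\rm cond}$ and $\bar\phi_n$ may be defined arbitrarily.

### 3.1 The minimax rate

Let $L=\lfloor(\eta/10)\log n\rfloor$, and let $T_L$ be the Chebyshev polynomial of degree $L$. Define
$$
Q(x)=\frac2L\Big\{1-T_L\Big(1-\frac x{2L}\Big)\Big\}=\sum_{k=1}^LQ_kx^k,\qquad
H(k)=\frac{Q_kn^k}{\binom nk}\quad(1\le k\le L),\tag{3.1}
$$
and put $H(k)=0$ for all other $k$.

Let $\check u_i,\check\varepsilon_i$ be the real parts of $\hat u_i,\hat\varepsilon_i$, clipped to $[-\kappa,\kappa]$. If $i,j$ are the first two units in category $z$, put
$$
\hat c_z=\tfrac12\,{\rm Re}\,(\check u_iX_i-\check u_jX_j)^\top M^{-1}(\check\varepsilon_iX_i-\check\varepsilon_jX_j).
$$
For $K\le n\log n$ we use
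$$
\check\theta_n=\tilde\theta_n-\frac1{n^2}\sum_{z:N_z\ge2}H(N_z)\,\hat c_z,
$$
and for larger $K$ we use $\check\theta_n=\tilde\theta_n$.

**Theorem 3.2** (Minimax rate for sampled attributes). Let
$$
\rho_K=\frac pn\min\Big\{1,\frac K{n\log n}\Big\}.
$$

(a) Under Assumption 3.1, $\check\theta_n-\theta_n^{\rm cond}=\bar\phi_n+O_P(\rho_K+\gamma n^{-1/2})=O_P(n^{-1/2}+\rho_K)$.

(b) For every estimator $\hat\vartheta$, there is a law satisfying Assumption 3.1 for which
$$
\mathbb P\big(|\hat\vartheta-\theta_n^{\rm cond}|\ge c\,\{n^{-1/2}+\rho_K\}\big)\ge\tfrac14 .
$$

The proof is in Appendix B.

**Remark 3.3.** For $2\le K\le n$, the maximum of $\rho(\mathbf z)$ over configurations with at most $K$ categories is of order $pK/n^2$. Sampling therefore gains exactly a factor $\log n$ in this term. Part (b) is a marginal statement, so giving up conditional validity does not avoid it.

### 3.2 A hierarchy whose middle level is the hardest

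Consider the conditioning sets $\varnothing\subset\{Z\}\subset\{Z,X\}$. In fixed dimension, the asymptotic variances decrease along this chain.

**Corollary 3.4.** Suppose that $K=o(n)$ and $pK/(n^{3/2}\log n)\to\infty$. Uniformly under Assumption 3.1, the parameters for $\varnothing$ and $\{Z,X\}$ can be estimated with error $O_P(n^{-1/2})$. The parameter for $\{Z\}$ cannot.

For example, take $p=K=\lfloor n^{4/5}\rfloor$ and $\eta\le1/5$. The two outer levels have error of order $n^{-1/2}$, while the minimax error at the middle level is of order $n^{-2/5}/\log n$.

**Remark 3.5.** This is not a failure to learn conditional expectations. When $K=o(n)$, category averages estimate the conditional mean of any bounded function consistently in mean square. Moreover, a fraction $1-o(1)$ of the units lies in categories whose size diverges.

## 4 Discussion

With many regressors, fixing an attribute has two effects. It removes variance, as in fixed dimension. It also leaves fewer identically distributed observations from which to estimate bias. The quantity $\rho(\mathbf z)$ measures the second effect, and it increases whenever categories are subdivided.

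The results have three limitations. They concern least squares with $p\le n^{1-\eta}$ under the boundedness conditions of Definition 1.1. The lower bounds use attributes that are informative about the regressors, as with nested strata, and stronger conditions within each category may permit faster rates. Finally, we have not optimized constants or studied finite-sample performance.

## A Proofs of Results in Section 2

We write $\rho=\rho(\mathbf z)$. The concentration inequalities used below are stated in Appendix C.

### A.1 Proof of Theorem 2.2

First take $X=1$, and let $Y$ be Bernoulli with the same mean in every category, either $1/2$ or $1/2+1/(10\sqrt n)$. Both laws are regular, and by Pinsker's inequality the samples are at total variation distance at most $1/2$. This gives the lower bound $cn^{-1/2}$. We may therefore assume $\rho\ge C_0n^{-1/2}$, for a large constant $C_0$.

Let $K_r$ be the number of categories of size $r$. Since $\delta^{r_0}\le1/n$, there is $r<r_0$ with
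$$
rK_r\delta^r/n\ge\rho/(2r_0).
$$
Put $G=\lceil n/p\rceil$, $g=rG$ and $S=\lfloor K_r/G\rfloor$. As $K_r\ge c\sqrt n/\delta$, we have $SG\ge K_r/2$. In Example 1.3, form $S$ strata, each of $G$ categories of size $r$, and assign all other categories to stratum $0$. Condition (1.2) holds for every choice of the $q_z$.

Let $\nu_0$ put mass $2^{-r}\binom{r+1}j$ at $j/(r+1)$ for even $j\in\{0,\dots,r+1\}$. Define $\nu_1$ likewise with odd $j$. These are probability measures. By the mean value theorem for finite differences, for smooth $f$ there is $t\in[0,1]$ with
$$
\int f\,d(\nu_0-\nu_1)=2^{-r}(r+1)^{-(r+1)}(-1)^{r+1}f^{(r+1)}(t).\tag{A.1}
$$

Under prior $\iota\in\{0,1\}$, draw the $SG$ values $q_z$ independently from $\nu_\iota$. The probability of any outcome in a category is a polynomial of degree $r$ in $q_z$. By (A.1), the two priors give the same law of the data.

On $[0,1]$ we have $(-1)^{r+1}\psi^{(r+1)}\ge c$. Change the prior one category at a time, and apply (A.1) to $q\mapsto\mathbb E\psi((q+q')/G)$, where $q'$ is the sum of the other values in that stratum. By (1.1), the prior means of $\theta_n^{\rm cond}$ differ by
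$$
b\ \ge\ c\,\frac gn\,SG\,G^{-(r+1)}\ \ge\ c\,\frac{K_r\delta^r}n\ \ge\ c\rho ,
$$
with constants that do not depend on $C_0$.

Changing one $q_z$ changes $\theta_n^{\rm cond}$ by at most $2r/n$, because $|\psi'|\le2$. Its prior variance is thus at most $C/n$. For large $C_0$, it lies within $b/4$ of its prior mean with probability at least $7/8$. Lemma C.3, with $\hat\theta=0$, finishes the proof. ∎

### A.2 Proof of Theorem 2.3

Write $u_i,\varepsilon_i,\phi_i$ for the values at $D_i$, and $\mathbb E_z$ for expectation under $P_z$. For each observed category, define
$$
c_z=\mathbb E_z\big[(uX-\mathbb E_z[uX])^\top\bar\Sigma^{-1}(\varepsilon X-\mathbb E_z[\varepsilon X])\big],\tag{A.2}
$$
so that $|c_z|\le Cp$. Also put
$$
B=\frac1{n^2}\sum_{z:N_z=1}c_z,\qquad \rho_{\ge2}=\frac1n\sum_{i:r_i\ge2}\delta^{r_i},\qquad\rho_*=\rho+\frac1n .
$$

**Proposition A.1.** Under Assumption 2.1, fix one arrangement of the weights. There is an event $\mathcal G$, whose complement has negligible probability, on which $\|\bar\Sigma^{1/2}M^{-1}\bar\Sigma^{1/2}-I\|\le2\gamma$. Moreover:

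(i) $\ \mathbb E\big[|a^\top\hat\beta-\theta_n^{\rm cond}-n^{-1}\sum_i\omega_i(\phi_i-\mathbb E\phi_i)+B|;\mathcal G\big]\le C(\rho_{\ge2}+\gamma\rho+\gamma n^{-1/2})$.

(ii) For every fixed set $\mathcal I$ of units, $\ \sum_{i\in\mathcal I}\mathbb E[|\hat u_i-u_i|+|\hat\varepsilon_i-\varepsilon_i|;\mathcal G]\le C\big(\gamma|\mathcal I|+\sqrt{|\mathcal I|\,n\delta\rho_*}\big)$.

(iii) $\ n^{-1}\sum_i\mathbb E[|\hat u_i\hat\varepsilon_i-\phi_i|^2;\mathcal G]\le C(\gamma^2+n\delta^3\rho_*^2)$.

Theorem 2.3 follows from (i). Indeed, $|B|\le C\rho$, and by (2.1) each $\omega_i$ averages to one over the $J$ shifts.

*Proof of Proposition A.1.* **Step 1: normalization.** Replace $X$ by $\bar\Sigma^{-1/2}X$ and $a$ by $\bar\Sigma^{-1/2}a$. This leaves the statement unchanged, and gives $\bar\Sigma=I$, $u=a^\top X$ and $\|X_i\|^2\le\kappa p$. The block sizes and weights are bounded by constants.

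For $\xi\in\{u,\varepsilon\}$, put
$$
\Delta=\frac1n\sum_i\omega_i(X_iX_i^\top-\mathbb EX_iX_i^\top),\qquad
e_\xi=\frac1n\sum_i\omega_i(X_i\xi_i-\mathbb EX_i\xi_i).
$$
The weights in a block sum to its size. Hence $M=I+\Delta$ and $e_\varepsilon=n^{-1}\sum_i\omega_iX_i\varepsilon_i$. Also $e_u=\Delta a$. Let
$$
\mathcal G=\Big\{\|\Delta\|\le\gamma,\ \Big\|\frac1n\sum_iX_iX_i^\top\Big\|\le2\Big\}.
$$
In the matrix Bernstein inequality, both the summand bound and the variance are at most $C\delta$. Since $\gamma^2/\delta\ge\gamma^{-2}$, the probability of $\mathcal G^c$ is negligible.

Let $R=(I+\Delta)^{-1}$ if $\|\Delta\|\le1/2$, and $R=0$ otherwise. Put $d_\xi=Re_\xi$. The matrix $R$ is symmetric, and on $\mathcal G$,
$$
a^\top\hat\beta-\theta_n^{\rm cond}=a^\top d_\varepsilon,\qquad Ra=a-d_u,\qquad \hat\xi_i=\xi_i-X_i^\top d_\xi .\tag{A.3}
$$
We always have $\|R\|\le2$ and $\|d_\xi\|\le C\sqrt p$. Every variable below is therefore bounded by a fixed power of $n$. Events of negligible probability contribute negligible amounts to expectations, and we denote such amounts by $\zeta_n$.

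In Steps 2 and 3, fix $\xi$ and drop it from the notation. Let $\mu=\mathbb Ed$, and let $\tilde D_i$ be independent copies of the $D_i$. For $\Lambda>0$, put
$$
t_i(\Lambda)^2=\mathbb E\big(|\tilde X_i^\top d|-\Lambda\big)_+^2,\qquad
\tau(\Lambda)=\frac1n\sum_it_i(\Lambda)^2=\int\mathbb E\big(|x^\top d|-\Lambda\big)_+^2\,d\bar P .
$$
We will bound $\mu$ in terms of $\tau$, and then $\tau$ in terms of $\mu$.

**Step 2: the mean.** Write $\Delta=\sum_b\Delta_b$ and $e=\sum_be_b$ as sums over blocks, so that $\|\Delta_b\|\le C\delta$. Since $\delta^{r_0}\le1/n$,
$$
\frac1n\sum_b\delta^{|b|}\le\rho_*,\qquad\frac1n\sum_b\delta^{2|b|}\le\delta\rho_*,\qquad\frac1n\sum_{|b|\ge2}\delta^{|b|}\le\rho_{\ge2}+\frac1n .\tag{A.4}
$$

Define $R_b$ as $R$, with $\Delta-\Delta_b$ in place of $\Delta$, and let $d_b=R_b(e-e_b)$. Both are independent of block $b$. Put $h_b=e_b-\Delta_bd_b$. On $\mathcal G$,
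$$
d=e-\Delta d,\qquad d=d_b+Rh_b,\qquad R=R_b-R_b\Delta_bR .
$$
Iterating the last identity gives, with $r=|b|$,
$$
\Delta_bd=\Delta_bd_b+\sum_{k=0}^{r-2}\Delta_b(-R_b\Delta_b)^kR_bh_b+\Delta_b(-R_b\Delta_b)^{r-1}Rh_b .
$$
Given the other blocks, every term but the last is a homogeneous polynomial in $(\Delta_b,e_b)$ of degree between $1$ and $r$. These terms have mean zero by Lemma C.1. As $\mathbb Ee=0$,
$$
\mu=-\sum_b\mathbb E\big[\Delta_b(-R_b\Delta_b)^{|b|-1}Rh_b\big]+\zeta_n .\tag{A.5}
$$

For $i\in b$, let $s_b^2=\mathbb E|\tilde X_i^\top d_b|^2$, $t_b=t_i(\gamma)$ and $\|x\|_b^2=\mathbb E|x^\top X_i|^2$. None of these depends on the choice of $i\in b$. For deterministic complex $x$,
$$
\|\Delta_bx\|_{L^2}\le\frac{C\sqrt p}n\|x\|_b,\qquad
\|\Delta_bd_b\|_{L^2}\le\frac{C\sqrt p}ns_b,\qquad
\|e_b\|\le\frac{C\sqrt p}n .
$$
The identity $d=d_b+Rh_b$ now gives $s_b\le\gamma+t_b+C\delta(1+s_b)$, so that $s_b\le C(\gamma+t_b)$. By Cauchy–Schwarz,
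$$
\mathbb E\big|x^\top\Delta_b(R_b\Delta_b)^{|b|-1}Rh_b\big|\le\frac Cn\,\delta^{|b|}\,\|x\|_b\,(1+t_b).\tag{A.6}
$$
Sum over $b$, use $n^{-1}\sum_b\|x\|_b^2\le\|x\|^2$, and take the supremum over unit vectors. With (A.4), this yields
$$
\|\mu\|^2\le C\delta\rho_*+C\delta^2\tau(\gamma).\tag{A.7}
$$

**Step 3: the fluctuations.** Let $d^{(i)}$ be $d$ computed with $\tilde D_i$ in place of $D_i$. Let $\mathcal G_i$ be the event that both data sets lie in $\mathcal G$. On $\mathcal G_i$,
$$
d-d^{(i)}=\frac{\omega_i}nR\Big[X_i(\xi_i-X_i^\top d^{(i)})-\tilde X_i(\tilde\xi_i-\tilde X_i^\top d^{(i)})\Big].\tag{A.8}
$$
Let $U_i$ be the largest of $|X_i^\top d|$, $|\tilde X_i^\top d|$, $|X_i^\top d^{(i)}|$ and $|\tilde X_i^\top d^{(i)}|$. For $\gamma\le\Lambda\le n^2$, put
$$
A_i(\Lambda)=\big(\max\{|\tilde X_i^\top d|,|X_i^\top d^{(i)}|\}-\Lambda\big)_+ .
$$
The two entries of this maximum have the same law, so $\mathbb EA_i(\Lambda)^2\le2t_i(\Lambda)^2$. By (A.8), $|x^\top(d-d^{(i)})|\le C\delta(1+U_i)$ for $x\in\{X_i,\tilde X_i\}$. Thus $U_i\le\Lambda+A_i(\Lambda)+C\delta(1+U_i)$, and
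$$
U_i\le3\Lambda+2A_i(\Lambda)\quad\text{on }\mathcal G_i.\tag{A.9}
$$

Fix $x$ with $\|x\|^2\le\kappa p$, and let $\tilde{\mathbb E}$ integrate over the copies only. Put $y_i=|x^\top RX_i|^2+|x^\top R\tilde X_i|^2$. On $\mathcal G$ we have $\sum_i\tilde{\mathbb E}y_i\le3n\|Rx\|^2\le Cnp$. By (A.8) and (A.9),
$$
\sum_i\tilde{\mathbb E}|x^\top(d-d^{(i)})|^2\le C\delta(1+\Lambda)^2+V_x,
$$
where
$$
V_x=\frac C{n^2}\sum_i\tilde{\mathbb E}\big[y_iA_i(\Lambda)^2\big]+Cp^2\sum_i\tilde{\mathbb E}\mathbf 1_{\mathcal G_i^c}.
$$
Integrating over $x\sim\bar P$ gives $\int y_i\,d\bar P=\|RX_i\|^2+\|R\tilde X_i\|^2\le Cp$. Hence
$$
\int\mathbb EV_x\,d\bar P\le C\delta\tau(\Lambda)+\zeta_n .
$$

Apply Lemma C.2 to $f=x^\top d$, with $v=C\delta(1+\Lambda)^2$ and $s=\Lambda/2$. Its exponential term is negligible, because $s/\sqrt v\ge c/\gamma$. Splitting $x^\top d=x^\top\mu+x^\top(d-\mu)$, we obtain
$$
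\tau(\Lambda)\le2\int\big(|x^\top\mu|-\Lambda/2\big)_+^2\,d\bar P+C\delta\tau(\Lambda)+\zeta_n .\tag{A.10}
$$
The term $C\delta\tau(\Lambda)$ can be absorbed on the left.

We use (A.10) twice. With $\Lambda=\gamma$, it gives $\tau(\gamma)\le4\|\mu\|^2+\zeta_n$. Together with (A.7),
$$
\|\mu\|^2+\tau(\gamma)\le C\delta\rho_* .\tag{A.11}
$$
With $\Lambda_1=\gamma+2\sqrt{\kappa p}\,\|\mu\|$, the integral vanishes, so $\tau(\Lambda_1)$ is negligible. Since $A_i(\gamma)\le\Lambda_1+A_i(\Lambda_1)$,
$$
\frac1n\sum_i\mathbb EA_i(\gamma)^4\le C\Lambda_1^2\tau(\gamma)+\zeta_n\le C(\gamma^2+p\delta\rho_*)\,\delta\rho_* .
$$
By (A.9), it follows that
$$
\frac1n\sum_i\mathbb E(U_i^2+U_i^4)\le C(\gamma^2+n\delta^3\rho_*^2).\tag{A.12}
$$

**Step 4: conclusion.** Part (ii) follows from (A.3), (A.9), (A.11) and Cauchy–Schwarz. From now on, let $U_i$ be the larger of its values for $\xi=u$ and $\xi=\varepsilon$. Then (A.12) still holds. On $\mathcal G$ we have $|\hat u_i\hat\varepsilon_i-\phi_i|\le C(U_i+U_i^2)$, which proves (iii).

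For (i), take $\xi=\varepsilon$ and put $F=a^\top(d-e)$. Since $a^\top e=n^{-1}\sum_i\omega_i(\phi_i-\mathbb E\phi_i)$, it suffices to bound $\mathbb E|F+B|$.

Multiply (A.8) by $a^\top$ and use $Ra=a-d_u$. The terms $u_i\varepsilon_i$ and $\tilde u_i\tilde\varepsilon_i$ cancel against the change in $a^\top e$. This leaves $|F-F^{(i)}|\le C(U_i+U_i^2)/n$ on $\mathcal G_i$. By the Efron–Stein inequality and (A.12),
$$
\mathbb E|F-\mathbb EF|^2\le C(\gamma^2/n+\delta^3\rho_*^2).
$$

It remains to evaluate $\mathbb EF=a^\top\mu$ through (A.5). By (A.4) and (A.11),
$$
\frac1n\sum_b\delta^{|b|}t_b\le C\delta\rho_* .
$$
As $\|a\|_b\le\kappa$, (A.6) shows that the blocks with $|b|\ge2$ contribute at most $C(\rho_{\ge2}+1/n+\delta\rho_*)$ in modulus.

A block of size one is a category $z$ with $N_z=1$, because $r_0\ge2$. For such a block,
$$
a^\top\Delta_bRh_b=a^\top\Delta_be_b+a^\top\Delta_b(R-I)e_b-a^\top\Delta_bR\Delta_bd_b .
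$$
The first term has mean $c_z/n^2$. Since $\|R-I\|\le2\gamma$ on $\mathcal G$, the other two have expected modulus at most $C(\delta/n)(\gamma+t_b)$. Summing over blocks gives
$$
|\mathbb EF+B|\le C(\rho_{\ge2}+1/n+\gamma\rho_*).
$$
As $1/n\le\gamma n^{-1/2}$, this proves (i). ∎

### A.3 Proof of Proposition 2.5

The terms of $\bar\phi_n$ are independent and bounded. By Theorem 2.3 and Lindeberg's theorem, $\sqrt n(\tilde\theta_n-\theta_n^{\rm cond})/\sigma_n$ converges in law to $N(0,1)$.

As a function of $(\hat\phi_i)$, $\hat\sigma$ is a seminorm bounded by $\sqrt2$ times the root mean square. By Proposition A.1(iii), replacing $\hat\phi_i$ by $\phi_i$ changes it by a quantity that tends to zero in probability. After this replacement, one observation changes $\hat\sigma^2$ by at most $C/n$, so its variance is at most $C/n$. Its mean is
$$
\sigma_n^2+\frac1n\sum_{i:r_i=1}(\mathbb E\phi_i)^2 .
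$$
Both claims follow. ∎

## B Proofs of Results in Section 3

### B.1 Proof of Theorem 3.2(a)

We need two lemmas. The first shows that $H$ has a small mean, whatever the frequency of the category.

**Lemma B.1.** We have $H(0)=0$, $H(1)=1$ and $\max_k|H(k)|\le2\gamma^{-1/2}$. If $N\sim{\rm Binomial}(n,\pi)$, then $|\mathbb EH(N)|\le4/L$.

*Proof.* Since $T_L'(1)=L^2$, we have $H(1)=Q_1=1$. The roots of $t\mapsto T_L(1-t)$ are positive, so its coefficients alternate in sign. We also have $\binom nk\ge(n/k)^k$, and $|T_L(y)|\le(2|y|)^L$ for $|y|\ge1$. Hence
$$
|H(k)|\le\sum_j|Q_j|L^j\le\frac2LT_L(3/2)\le2\cdot3^L\le2\gamma^{-1/2}.
$$

If $\pi=1$, then $H(N)=0$. Otherwise put $x=n\pi/(1-\pi)$, so that
$$
\mathbb EH(N)=(1+x/n)^{-n}Q(x).
$$
For $x\le4L$, we have $|T_L(1-x/(2L))|\le1$. For $x>4L$, this modulus is at most $(x/L)^L\le(1+x/L)^L\le(1+x/n)^n$. In both cases $|\mathbb EH(N)|\le4/L$. ∎

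The numbers $c_z$ depend on $\mathbf Z$ through $\bar P$. The second lemma shows that this dependence is weak. Normalize the marginal Gram matrix to be $I$, so that $\|X\|^2\le\kappa p$ almost surely. Let $\mathcal R$ be the event that $\bar P$ is regular and $\|\bar\Sigma-I\|\le\gamma$. By Assumption 3.1 and the matrix Bernstein inequality, $\mathbb P(\mathcal R^c)\le2n^{-2}$.

**Lemma B.2.** There are deterministic numbers $c_z^0$ with $|c_z^0|\le Cp$ and
$$
\mathbb E\big[|c_z-c_z^0|;\ \mathcal R,\ N_z\ge1\big]\le C\gamma p .
$$

*Proof.* Let $\beta=\beta(\bar P)$. Replace $Z_i$ by an independent copy $\tilde Z_i$, and call the new coefficient vector and residual $\beta^{(i)}$ and $\varepsilon^{(i)}$. If both configurations lie in $\mathcal R$, the normal equations give
$$
\bar\Sigma(\beta-\beta^{(i)})=\frac1n(\mathbb E_{Z_i}-\mathbb E_{\tilde Z_i})[X\varepsilon^{(i)}].\tag{B.1}
$$
Under both laws on the right, $|\varepsilon^{(i)}|\le\kappa+\sqrt{\kappa p}\,\|\beta-\beta^{(i)}\|$ almost surely. Thus
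$$
\|\beta-\beta^{(i)}\|\le C\sqrt p/n+C\delta\|\beta-\beta^{(i)}\|,
$$
and it follows that $|\varepsilon^{(i)}|\le C$ under both laws.

Fix $x$ with $\|x\|^2\le\kappa p$, and put $w=\bar\Sigma^{-1}x$. By (B.1),
$$
|x^\top(\beta-\beta^{(i)})|^2\le\frac C{n^2}\,w^\top\big(\mathbb E_{Z_i}[XX^\top]+\mathbb E_{\tilde Z_i}[XX^\top]\big)w .
$$
Sum the right side over $i$ and average over the copies. On $\mathcal R$, the result is $Cn^{-1}w^\top(\bar\Sigma+I)w\le C\delta$.

Define $\varepsilon^\circ(x,y)$ to be $y-x^\top\beta$ clipped to $[-\kappa,\kappa]$ on $\mathcal R$, and zero off $\mathcal R$. As a function of $\mathbf Z$, it has variance at most $C\delta+Cn\,\mathbb P(\mathcal R^c)\le C\delta$, by the Efron–Stein inequality.

Identity (B.1) also holds with $\bar\Sigma^{-1}a$ in place of $\beta$ and $-u^{(i)}$ in place of $\varepsilon^{(i)}$. The analogous function $u^\circ$ therefore satisfies the same variance bound.

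Define $c_z^0$ by (A.2), with $I$ in place of $\bar\Sigma$, and with $u,\varepsilon$ replaced by the averages of $u^\circ,\varepsilon^\circ$ over $\mathbf Z$. Set $c_z^0=0$ for categories of probability zero. On $\mathcal R\cap\{N_z\ge1\}$ we have $u=u^\circ$ and $\varepsilon=\varepsilon^\circ$, $P_z$-almost surely. By Fubini's theorem, the expectation in the lemma is at most $Cp(\gamma+\sqrt\delta)$. ∎

*Proof of Theorem 3.2(a).* If $K>n\log n$, apply Theorem 2.3 with $\rho\le\delta$. Suppose now that $K\le n\log n$, and work on $\mathcal R$. Every configuration satisfies
$$
\rho\le\delta K/n,\qquad\rho_{\ge2}\le2\delta^2K/n .
$$
Since $\gamma^{1/2}\log n\to0$, we have $\gamma^{1/2}\delta K/n\le C\rho_K$. Proposition A.1(i) therefore gives
$$
\tilde\theta_n-\theta_n^{\rm cond}=\bar\phi_n-B+O_P(\rho_K+\gamma n^{-1/2}).
$$

Let $\tilde c_z$ be $\hat c_z$ computed with the true $u$, $\varepsilon$ and $\bar\Sigma^{-1}$. Given $\mathbf Z$, these variables are independent, bounded by $Cp$, and have means $c_z$. As $H(1)=1$,
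$$
B+\frac1{n^2}\sum_{N_z\ge2}H(N_z)\hat c_z=S_1+S_2+S_3+S_4,
$$
where
$$
S_1=\frac1{n^2}\sum_{N_z\ge2}H(N_z)(\hat c_z-\tilde c_z),\qquad
S_2=\frac1{n^2}\sum_{N_z\ge2}H(N_z)(\tilde c_z-c_z),
$$
$$
S_3=\frac1{n^2}\sum_{N_z\ge1}H(N_z)(c_z-c_z^0),\qquad
S_4=\frac1{n^2}\sum_{z=1}^KH(N_z)c_z^0 .
$$
We bound the four terms using Lemma B.1.

- On $\mathcal G$, $|\hat c_z-\tilde c_z|$ is at most $Cp$ times the sum of $\gamma$ and the errors in $\hat u,\hat\varepsilon$ at the two units used. At most $2K$ units are used in total, and $n\rho_*\le\delta K+1$. Proposition A.1(ii) gives $\mathbb E[|S_1|;\mathcal R\cap\mathcal G]\le C\gamma^{1/2}\delta K/n$.
- Given $\mathbf Z$, $S_2$ has mean zero and at most $n$ terms. Its variance is at most $C\gamma^{-1}\delta^2/n\le C\gamma^2/n$.
- By Lemma B.2, $\mathbb E[|S_3|;\mathcal R]\le C\gamma^{1/2}\delta K/n$.
- We have $|\mathbb ES_4|\le C\delta K/(nL)\le C\rho_K$. Changing one $Z_i$ changes $S_4$ by at most $C\gamma^{-1/2}p/n^2$, so ${\rm Var}(S_4)\le C\gamma^2/n$.

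Each term is $O_P(\rho_K+\gamma n^{-1/2})$, which proves the claim. ∎

### B.2 Proof of Theorem 3.2(b)

The Bernoulli example in Appendix A.1 gives the bound $cn^{-1/2}$. We may therefore assume $\rho_K\ge C_0n^{-1/2}$ for a large constant $C_0$.

**Step 1: priors for one category.** In this proof, let $L=\lceil2\log n\rceil$ and $\ell=1/(20L)$. Map the $L+1$ extremal points of $T_L$ affinely to points
$$
\ell=x_0<\dots<x_L=L/20 .
$$
Let $m_j$ be the value at zero of the $j$th Lagrange polynomial for these nodes. Then
$$
\sum_jm_j=1,\qquad\sum_jm_jx_j^k=0\quad(1\le k\le L).\tag{B.2}
$$
The $m_j$ alternate in sign. Interpolating the transported Chebyshev polynomial therefore gives
$$
\bar m:=\sum_j|m_j|=T_L\Big(\frac{L^2+1}{L^2-1}\Big)=\cosh\Big(L\log\frac{L+1}{L-1}\Big)\le5 .
$$

Let an intensity $\lambda$ equal $x_j$ with probability $\ell|m_j|/(\bar mx_j)$, and zero with the remaining probability. Given $\lambda=x_j$, draw $q$ as follows. Under prior $0$, let $q=1/2$ if $m_j>0$, and let $q$ be uniform on $\{0,1\}$ if $m_j<0$. Under prior $1$, exchange the two cases. If $\lambda=0$, put $q=1/2$.

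Under both priors, $\mathbb E\lambda=\ell$ and $\mathbb E[\lambda q]=\ell/2$. With $v_\iota=\mathbb E_\iota[\lambda q(1-q)]/\ell$, we have
$$
v_0-v_1=1/(4\bar m)\ge1/20 .\tag{B.3}
$$

**Step 2: priors on super-populations.** Put
$$
G=\Big\lceil\frac{3n}{p\ell}\Big\rceil,\qquad S=\Big\lfloor\frac{\min\{K-1,n/\ell\}}G\Big\rfloor,\qquad g=\frac{nG\ell}{2n+SG\ell}.
$$
Since $SG\ell\le n$, we have $g\ge n/p$ and $Sg\le n$. Since $n\rho_K\ge C_0\sqrt n$, we also have $S/n\asymp\rho_K$.

In Example 1.3, form $S$ strata of $G$ categories each, and draw their pairs $(\lambda_z,q_z)$ independently from prior $\iota$. Add one category in stratum $0$ with intensity $2n$. Let $\mathbb P(Z=z)$ be proportional to $\lambda_z$.

Within a stratum, the sums of $\lambda_z$, $\lambda_zq_z$ and $\lambda_zq_z(1-q_z)$ have independent terms in $[0,L]$. Their means are at most $G\ell$, and $G\ell\ge\gamma^{-4}$. By Bernstein's inequality, all these sums lie within $\gamma G\ell$ of their means, except with negligible prior probability.

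On this event, each stratum $s\ge1$ has probability $(g/n)(1+O(\gamma))$. The computation in Example 1.3 then shows that the marginal law is regular. Apply Bernstein's inequality again, now to the $n$ attributes. Except with negligible probability, for all $s\ge1$,
$$
n_s=g(1+O(\gamma)),\qquad\bar q_s=\tfrac12+O(\gamma),\qquad
V_s:=\sum_{i:\,s(Z_i)=s}q_{Z_i}(1-q_{Z_i})=g(v_\iota+O(\gamma)).\tag{B.4}
$$
In particular (1.2) holds. Thus both priors put all but negligible mass on laws satisfying Assumption 3.1.

**Step 3: indistinguishability.** Suppose first that category $z$ supplies an independent ${\rm Poisson}(\lambda_z)$ number of observations. With at most one observation, the two choices of $q$ give the same law. On the event of $k\ge2$ observations, the difference between the two mixture laws is
$$
\frac\ell{\bar m}\sum_jm_je^{-x_j}\frac{x_j^{k-1}}{k!}
$$
times a difference of two probability measures.

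Expand the exponential. By (B.2), the powers $x_j^{t-1}$ with $2\le t\le L+1$ cancel. Summing over $k$, the total variation distance for one category is at most
$$
\sum_{t\ge L+2}\frac{(L/10)^t}{t!}\le\sum_{t\ge L+2}(e/10)^t\le e^{-L}\le n^{-2}.
$$
There are at most $20nL$ categories with random parameters, so the distance for the whole Poisson sample is $o(1)$.

The total intensity is at least $2n$. Except with negligible probability, the Poisson sample therefore has at least $n$ units. Put them in random order and keep the first $n$. Given the parameters and the total count, these form an i.i.d. sample from the super-population. Hence the two mixture laws of a sample of size $n$ are also at distance $o(1)$.

**Step 4: separation.** Let $\bar W_s$ be the average of $W_i$ in stratum $s$, taken as zero if the stratum is empty. Put
$$
\hat\theta=\frac gn\sum_{s=1}^S\psi(\bar W_s),
$$
which is a function of the data. Condition on parameters and attributes satisfying (B.4). Taylor's theorem and $\mathbb E|\bar W_s-\bar q_s|^3\le Cg^{-3/2}$ give
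$$
\mathbb E\psi(\bar W_s)-\psi(\bar q_s)=\frac{\psi''(\bar q_s)V_s}{2n_s^2}+O(g^{-3/2})=\frac{\psi''(1/2)v_\iota+O(\gamma)}{2g}.
$$
Thus $\theta_n^{\rm cond}-\hat\theta$ has conditional mean $b_\iota+O(\gamma S/n)$, where
$$
b_\iota=-\frac{S}{2n}\psi''(1/2)\,v_\iota .
$$
Its conditional variance is at most $C(g/n)^2S/g\le C/n$. By (B.3), $|b_0-b_1|\ge cS/n\ge c\rho_K$. For large $C_0$, Chebyshev's inequality verifies the hypothesis of Lemma C.3. Discarding the negligible prior mass outside Assumption 3.1 completes the proof. ∎

### B.3 Proof of Corollary 3.4

For $\varnothing$, apply Theorem 2.3 with all units in one category.

For $\{Z,X\}$, ordinary least squares is conditionally unbiased whenever $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ is invertible. Regularity of the marginal law gives ${\rm Var}(Y\mid Z,X)\le\kappa^2$, so the conditional variance is at most $\kappa^2a^\top\hat\Sigma^{-1}a/n$. By the matrix Bernstein inequality, $\hat\Sigma\succeq\Sigma/2$ except with negligible probability. Also $a^\top\Sigma^{-1}a=\mathbb E[(a^\top\Sigma^{-1}X)^2]\le\kappa^2$. The error is therefore $O_P(n^{-1/2})$.

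For $\{Z\}$, the assumptions imply $\sqrt n\rho_K\to\infty$, and Theorem 3.2(b) applies. ∎

## C Auxiliary Results

We use two published inequalities.

**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $A_i$ be independent, centered, complex $k_1\times k_2$ matrices with $\|A_i\|\le b$. Suppose that $\|\sum_i\mathbb EA_iA_i^*\|$ and $\|\sum_i\mathbb EA_i^*A_i\|$ are at most $v$. Then
$$
\mathbb P\Big(\Big\|\sum_iA_i\Big\|\ge t\Big)\le(k_1+k_2)\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
$$

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $f$ be a real, square-integrable function of independent variables. Let $f^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. Then
$$
{\rm Var}(f)\le\tfrac12\sum_i\mathbb E(f-f^{(i)})^2=\sum_i\mathbb E(f-f^{(i)})_+^2 .
$$
The first bound extends to complex $f$ by taking real and imaginary parts.

**Lemma C.1** (Cancellation). Let $V_1,\dots,V_r$ be bounded i.i.d. real random vectors, and put $\Xi=\sum_j\omega_{r,j}(V_j-\mathbb EV_j)$. Every monomial in the coordinates of $\Xi$ with degree between $1$ and $r$ has mean zero.

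*Proof.* Let $k_m(t)$ be the $m$th cumulant of $t^\top V_1$. For small real $t$, (2.1) gives
$$
\log\mathbb Ee^{t^\top\Xi}=\sum_{m\ge2}\frac{k_m(t)}{m!}\sum_j\omega_{r,j}^m=O(\|t\|^{r+1}).
$$
Hence all derivatives of $\mathbb Ee^{t^\top\Xi}$ of orders $1$ to $r$ vanish at zero. ∎

The next lemma adapts the iteration by which Gromov and Milman (1983) derive concentration from a Poincaré inequality.

**Lemma C.2** (Excess over a threshold). Let $f$ be a bounded complex function of independent variables. Suppose that $\sum_i\tilde{\mathbb E}|f-f^{(i)}|^2\le v+V$, where $v>0$ is a constant and $V\ge0$ is random. Then, for $s\ge0$,
$$
\mathbb E\big(|f-\mathbb Ef|-s\big)_+^2\le4\,\mathbb EV+2v\cdot2^{-s/(2\sqrt v)} .
$$

*Proof.* Call the left side $\Gamma(s)$. The Efron–Stein inequality gives $\Gamma(0)\le(v+\mathbb EV)/2$, which settles the case $\mathbb EV\ge v$.

Otherwise $\Gamma(0)\le v$. Put $h=2\sqrt v$, take $s\ge h$, and let $g=(|f-\mathbb Ef|-s)_+$. By Chebyshev's inequality, $\mathbb P(g>0)\le1/4$. By Cauchy–Schwarz, $\Gamma(s)\le\frac43{\rm Var}(g)$.

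Since $(g-g^{(i)})_+\le|f-f^{(i)}|\,\mathbf 1\{g>0\}$, the Efron–Stein inequality gives
$$
{\rm Var}(g)\le v\,\mathbb P(g>0)+\mathbb EV\le\frac v{h^2}\Gamma(s-h)+\mathbb EV .
$$
Thus $\Gamma(s)\le\frac12\Gamma(s-h)+2\,\mathbb EV$. Iterate this $\lfloor s/h\rfloor$ times. ∎

**Lemma C.3** (Two priors). Suppose that two priors give laws of the data at total variation distance $o(1)$. Let $\hat\theta$ be a statistic, let $b_0\ne b_1$ be numbers, and put $b=|b_0-b_1|$. Suppose that under each prior $\iota$,
$$
|\theta_n^{\rm cond}-\hat\theta-b_\iota|\le b/4
$$
with probability at least $7/8$. Then every estimator $\hat\vartheta$ has error at least $b/4$ with probability at least $3/8-o(1)$ under one of the priors.

*Proof.* Guess $\iota$ by choosing the $b_\iota$ nearest to $\hat\vartheta-\hat\theta$. Under one of the priors, the guess is wrong with probability at least $1/2-o(1)$. A wrong guess implies $|\hat\vartheta-\hat\theta-b_\iota|\ge b/2$. The triangle inequality gives the claim. ∎
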